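# Choosing Between Two Solutions in Tree-shaped Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear structural causal model whose directed edges form a tree, a cycle of missing bidirected edges can narrow a causal effect down to two candidates. We prove lower bounds for two ways of choosing between them.

The first way is to use a second missing cycle. We draw the parameters uniformly from a box in which the error covariance matrix is well conditioned. We construct graphs with $n+1$ nodes in which the solution is unique, but with high probability the wrong candidate fits all covariances up to $2^{-\Omega(n^2)}$. Every estimator then needs $2^{\Omega(n^2)}$ samples to reach accuracy $n^{-2}$ with a sufficiently small constant failure probability. This is tight: $2^{O(n^2)}$ samples suffice for every uniquely identifiable effect in every tree.

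The second way is to use known signs of the parameters. Deciding whether given signs generically single out one candidate is coNP-hard. It is coNP-complete if the root is confounded only with leaves.

## 1 INTRODUCTION

A linear structural causal model (SCM) expresses each random variable as a linear function of its direct causes plus a Gaussian error. In a *tree-shaped* model, every node $i\ge1$ has a single parent $p(i)$, and

$$V_0=\varepsilon_0,\qquad V_i=\lambda_iV_{p(i)}+\varepsilon_i .$$

A bidirected edge $i\leftrightarrow j$ allows the error covariance $\omega_{ij}$ to be nonzero. The identification problem is to recover the effects $\lambda_i$ from the covariances $\sigma_{ij}$ of the variables.

Van der Zander, Wienöbst, Bläser, and Liśkiewicz (2022) discovered that cycles of missing bidirected edges can solve this problem where no instrumental variable exists. For example, let the root have the children $1,2,3$, and let $0\leftrightarrow1$, $0\leftrightarrow2$, $0\leftrightarrow3$ be the only bidirected edges. For distinct children, $\sigma_{ij\cdot0}:=\sigma_{ij}-\sigma_{0i}\sigma_{0j}/\sigma_{00}$ equals $-\omega_{0i}\omega_{0j}/\omega_{00}$. Hence

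$$\lambda_1\in\left\{\frac{\sigma_{01}}{\sigma_{00}}\pm\sqrt{-\frac{\sigma_{12\cdot0}\,\sigma_{13\cdot0}}{\sigma_{00}\,\sigma_{23\cdot0}}}\right\}.\tag{1}$$

The two candidates are the true value and $\lambda_1+2\omega_{01}/\omega_{00}$. They can have opposite signs, so it matters which one is reported.

The algorithm TreeID of van der Zander et al. makes this choice by consulting further missing cycles. Its authors leave open how stable the resulting expressions are on real data. If no further cycle helps, one can turn to prior knowledge. In the example, the second solution replaces $\omega_{01}$ by $-\omega_{01}$, so the sign of this one confounding term settles the choice. We ask how far each of the two approaches can be taken.

**Our results.** First, we determine the cost of unique identification in the worst tree graph, for random parameters as defined in Section 2. We construct graphs in which (1) gives both candidates from four variables, and a second missing triangle excludes one of them. For almost all of the parameter box, excluding it requires the covariances to $\Omega(n^2)$ bits. Even an estimator that knows the distribution of the parameters needs $2^{\Omega(n^2)}$ samples to bring its failure probability below an absolute constant (Theorem 1). Thus no rewriting of TreeID's expressions can make them stable on all tree graphs. Theorem 2 gives a matching upper bound.

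Second, we give an exact criterion for when known signs remove the second solution, for trees whose root is confounded only with leaves (Theorem 3). Deciding this is coNP-complete. It remains hard if the sign of every bidirected edge is known (Theorem 4).

**Comparison with the State of the Art.** Without signs, the number of solutions in a tree graph can be computed efficiently. Gupta and Bläser (2024) gave a randomized polynomial-time algorithm, Briefs and Bläser (2025) made it faster, and van der Zander (2027) found a graphical criterion that takes deterministic time $O(n^2)$. These methods assume exact covariances and unrestricted parameters.

The closest work on stability is that of Sankararaman, Louis, and Goyal (2019, 2022). They give conditions under which bow-free models are well conditioned, and show that these hold for certain random parameters. Their unstable example is obtained by approaching a non-identifiable point. Schulman and Srivastava (2016) construct ill-conditioned instances of discrete causal models. To our knowledge, no tight bound for typical parameters of tree graphs was known.

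Sign restrictions are a standard identifying assumption in econometrics (Leamer, 1981; Uhlig, 2005). Klee, Ladner, and Manber (1984) proved hardness results for qualitative linear systems. For general linear SCMs, Dörfler et al. (2024) showed that deciding uniqueness for a *given* covariance matrix is $\forall\mathbb R$-hard. Our hardness result concerns generic identifiability in fully observed trees, and its input contains no numbers.

## 2 PRELIMINARIES

A *tree graph* $\mathcal G=(V,D,B)$ has $n+1$ nodes. Its directed edges $D$ form a tree with root $0$, and its bidirected edges $B$ are arbitrary. A pair of distinct nodes that is not in $B$ is a *missing edge*. Nodes with children are *inner* nodes, and the others are *leaves*. A node $i\ne0$ is *instrumented* if $0\leftrightarrow i$ is missing.

The parameter space $\Theta$ consists of all $\theta=(\lambda,\Omega)$ in which $\Omega=(\omega_{ij})$ is positive definite and vanishes on the missing edges. All variables have mean zero, and their covariance matrix is $\Sigma(\theta)=(\sigma_{ij})$. We write $\|\cdot\|$ for the largest absolute entry of a matrix.

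An effect $\lambda_v$ is *uniquely identifiable* if, for almost all $\theta$, the parameters $\theta'\in\Theta$ with $\Sigma(\theta')=\Sigma(\theta)$ give exactly one value $\lambda'_v$. It is *2-identifiable* if they give exactly two.

Let $\mathit{An}(q)$ be the set of ancestors of $q$, including $q$. Let $L(u,q)$ be the product of the effects on the directed path from $u$ to $q$, and let $L_q=L(0,q)$. Then $V_q=\sum_{u\in \mathit{An}(q)}L(u,q)\varepsilon_u$, and

$$a_i(q):=\operatorname{Cov}(\varepsilon_i,V_q)=\sum_{u\in \mathit{An}(q)}L(u,q)\,\omega_{iu}.$$

**Definition 1.** A *random parameter* of $\mathcal G$ has independent uniform coordinates

$$\lambda_i\in\left[-\tfrac12,\tfrac12\right],\qquad \omega_{ii}\in[1,2],\qquad \omega_{ij}\in\left[-\tfrac1{2n},\tfrac1{2n}\right]\quad(i\leftrightarrow j\in B).$$

We call the product of these intervals the *box*.

In the box, the eigenvalues of $\Omega$ lie in $[1/2,5/2]$ by Gershgorin's theorem. Consequently $\|\Sigma\|\le\frac52\cdot\frac43<4$.

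## 3 BASIC EQUATIONS

For candidate effects $\lambda'=\lambda+\mu$, the residuals are $R_0=\varepsilon_0$ and $R_i=V_i-\lambda'_iV_{p(i)}=\varepsilon_i-\mu_iV_{p(i)}$. Their covariance matrix $\Omega'$ is positive definite, and for $i,j\ne0$,

$$\begin{aligned}\omega'_{0j}&=\omega_{0j}-\mu_j\sigma_{0p(j)},\\ \omega'_{ij}&=\omega_{ij}-\mu_ja_i(p(j))-\mu_ia_j(p(i))+\mu_i\mu_j\sigma_{p(i)p(j)}.\end{aligned}\tag{2}$$

We call $\mu$ a *solution* if $\Omega'$ vanishes on all missing edges. Solutions correspond exactly to the parameters $\theta'=(\lambda',\Omega')\in\Theta$ with $\Sigma(\theta')=\Sigma(\theta)$ (Foygel, Draisma, and Drton, 2012).

Let $H$ be the graph on the non-root nodes whose edges are the missing edges $\{i,j\}$ with $a_i(p(j))\not\equiv0$ and $a_j(p(i))\not\equiv0$. The next lemma is known. The reduction to $H$ is due to Gupta and Bläser (2024), and the reciprocal form (3) to van der Zander (2027).

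**Lemma 1.** *For almost all $\theta$, a vector $\mu$ is a solution if and only if it vanishes at the instrumented nodes and $\omega'_{ij}=0$ on the edges of $H$. On each component of $H$, a solution is either zero or nowhere zero. In the second case, the equations of the component read*

$$\frac{a_i(p(j))}{\mu_i}+\frac{a_j(p(i))}{\mu_j}=\sigma_{p(i)p(j)}.\tag{3}$$

*Proof.* A missing edge $\{0,j\}$ forces $\mu_j=0$, because $\sigma_{0p(j)}\not\equiv0$. Suppose that $\{i,j\}$ is missing and $a_i(p(j))\equiv0$. Then $i$ is instrumented, since otherwise $a_i(p(j))$ would contain the term $L_{p(j)}\omega_{0i}$. So $\mu_i=0$, and $\omega'_{ij}=0$ holds automatically.

On an edge of $H$, the equality $\mu_i=0$ implies $\mu_j=0$ by (2). If neither is zero, division by $\mu_i\mu_j$ gives (3). ∎

## 4 CHOOSING BY A SECOND MISSING CYCLE

We join two missing triangles by a missing path. The difference between the two solutions of the first triangle will shrink by an exponential factor every three steps along this path.

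**Definition 2.** The graph $\mathcal G_{m,k}$ has a directed chain $0\to c_1\to\dots\to c_m=r$. The leaves $d_1,\dots,d_k$ are children of $r$. The leaves $1,2,3,4$, $s_1,\dots,s_k$, and $t_1,\dots,t_{k+1}$ are children of $0$. Thus $n=m+3k+5$. The bidirected edges are:

- $0\leftrightarrow j$ for every leaf $j$;
- $r\leftrightarrow t_i$ and $c_l\leftrightarrow d_i$ for all $i\le k$ and $l\le m$;
- all pairs of leaves, except the edges of the triangles $\{1,2,t_1\}$ and $\{t_{k+1},3,4\}$ and of the path
$$t_1,\ d_1,\ s_1,\ t_2,\ d_2,\ s_2,\ \dots,\ t_k,\ d_k,\ s_k,\ t_{k+1}.$$

The chain nodes are instrumented, and their errors are uncorrelated with $V_0$. Hence every $\mu$ supported on the leaves satisfies the equations of all missing edges that contain a chain node. The leaves form one component of $H$.

Assume that $L_r\ne0$ and that $\omega_{0j}\ne0$ for all leaves $j$. We define $g_i$ and introduce new unknowns $x_j$ by

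$$g_i=1+\frac{\omega_{rt_i}}{L_r\,\omega_{0t_i}},\qquad \mu_j=\frac{\omega_{0j}}{\sigma_{0p(j)}\,x_j}.\tag{4}$$

We have $\sigma_{0r}=L_r\omega_{00}$, $a_j(0)=\omega_{0j}$, $a_{s_i}(r)=L_r\omega_{0s_i}$, and $a_{t_i}(r)=g_iL_r\omega_{0t_i}$. So (3) becomes $g_ix_{t_i}+x_{d_i}=1$ on the edges $\{t_i,d_i\}$. On every other missing edge $\{j,j'\}$ between leaves, it becomes $x_j+x_{j'}=1$. The first triangle and the path therefore give

$$x_1=x_2=x_{t_1}=\tfrac12,\qquad x_{s_i}=g_ix_{t_i},\qquad x_{d_i}=x_{t_{i+1}}=1-g_ix_{t_i}.\tag{5}$$

**Lemma 2.** *The effect $\lambda_1$ is uniquely identifiable in $\mathcal G_{m,k}$ for all $m,k\ge1$.*

*Proof.* For a nonzero solution, the second triangle requires $x_{t_{k+1}}=1/2$. By (5), $x_{t_{k+1}}$ is a nonconstant polynomial in $g_1,\dots,g_k$, and these vary independently with the $\omega_{rt_i}$. So for almost all $\theta$ there is no nonzero solution. ∎

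The excluded solution nevertheless comes very close to fitting. Let $\Gamma_i=\prod_{l\le i}(|g_l|/2)$. Let $E$ be the symmetric matrix with ones at the two positions of the pair $\{s_k,t_{k+1}\}$ and zeros elsewhere.

**Lemma 3 (Twin).** *Let $k\ge3$, and let the eigenvalues of $\Omega$ lie in $[1/2,5/2]$. Suppose that $L_r\neq0$, that $\omega_{0j}\neq 0$ for all leaves $j$, and that $|g_i|\ge4$ for all $i$. Then there is a parameter $T\theta\in\Theta$ in which the effect on node $1$ is $\lambda_1+2\omega_{01}/\omega_{00}$, and*

$$\Sigma(T\theta)=\Sigma(\theta)-\eta E,\qquad |\eta|\le\frac{|\omega_{0s_k}\omega_{0t_{k+1}}|}{\omega_{00}\,\Gamma_k}\le\frac2{\Gamma_k}.$$

*The distributions of $N$ independent samples under $\theta$ and $T\theta$ have total variation distance at most $|\eta|\sqrt{2N}$.*

*Proof.* Define $x$ by (5). If $|x_{t_i}|\ge\Gamma_{i-1}/2$, which holds for $i=1$, then $|x_{s_i}|\ge\Gamma_i\ge2$. By induction,

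$$|x_{s_i}|\ge\Gamma_i,\qquad |x_{d_i}|=|x_{t_{i+1}}|\ge\Gamma_i/2.\tag{6}$$

Let $J$ be the set of leaves outside the second triangle. Define $\mu_j$ by (4) for $j\in J$, and let $\mu_j=0$ elsewhere. Then $\Omega'$ vanishes on every missing edge except $\{s_k,t_{k+1}\}$, where it equals

$$\eta=-\mu_{s_k}\omega_{0t_{k+1}}=-\frac{\omega_{0s_k}\omega_{0t_{k+1}}}{\omega_{00}\,x_{s_k}}.$$

The eigenvalue assumption gives $\omega_{00}\ge1/2$ and $|\omega_{0j}|\le1$ for $j\ne0$. This proves the bound on $\eta$. In particular, $|\eta|\le1/4$.

Put $T\theta=(\lambda+\mu,\ \Omega'-\eta E)$. The error of a leaf enters no other variable, so $\Sigma(T\theta)=\Sigma(\theta)-\eta E$. For the same reason, the invertible linear map from the variables to the true errors carries $\Sigma(\theta)$ and $\Sigma(T\theta)$ to $\Omega$ and $\Omega-\eta E$. The latter is positive definite, so $T\theta\in\Theta$.

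The matrix $-\eta\,\Omega^{-1/2}E\,\Omega^{-1/2}$ has at most two nonzero eigenvalues $e$, each with $|e|\le2|\eta|\le1/2$. The Kullback–Leibler divergence for one sample is thus

$$\tfrac12\sum_e\big(e-\ln(1+e)\big)\le\tfrac12\sum_e e^2\le4\eta^2 .$$

Pinsker's inequality gives the last claim. ∎

**Theorem 1.** *There is a constant $\delta_0>0$ such that the following holds for all sufficiently large $n$. Let $k=\lfloor n/6\rfloor$ and $m=n-3k-5$, and let $\theta$ be a random parameter of $\mathcal G_{m,k}$.*

*(a) With probability $1-O(1/n)$, there is a $\theta'\in\Theta$ with $|\lambda'_1-\lambda_1|\ge3n^{-2}$ and $\|\Sigma(\theta')-\Sigma(\theta)\|\le2^{-n^2/20}$.*

*(b) Every estimator that uses at most $2^{n^2/11}$ independent samples misses $\lambda_1$ by more than $n^{-2}$ with probability at least $\delta_0$. The probability is over $\theta$ and the samples.*

*Proof of (a).* Let $\mathcal A_0$ be the event that $L_r$ and all $\omega_{0j}$ for leaves $j$ are nonzero, $|\omega_{01}|\ge3n^{-2}$, and $|\omega_{rt_i}|\ge n^{-3}$ for all $i\le k$. It has probability $1-O(1/n)$. Since $|L_r|\le2^{-m}$ and $m\ge n/2-5$, on $\mathcal A_0$ we have

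$$|g_i|\ge2^{m+1}n^{-2}-1\ge2^{n/3+1}.\tag{7}$$

Lemma 3 gives $|\eta|\le2^{1-kn/3}\le2^{-n^2/20}$. The effect on node $1$ changes by $2|\omega_{01}|/\omega_{00}\ge3n^{-2}$. ∎

Part (b) needs more than (a), because an estimator could reject twins that are unlikely as random parameters. Appendix A.1 shows that $T$ nearly preserves volume and maps a constant fraction of the box into the box.

The cost in Theorem 1 comes from the choice between the candidates. With probability $1-O(1/n)$, the three covariances $\omega_{01},\omega_{02},\omega_{0t_1}$ are at least $n^{-2}$ in absolute value. Then (1), applied to the first triangle, gives both candidates to accuracy $n^{-2}$ from polynomially many samples.

## 5 A MATCHING UPPER BOUND

We now show that no tree graph is substantially worse. For a polynomial $Q$ in the $\sigma_{ij}$, let $[Q]$ be the polynomial $Q(\Sigma(\theta))$ in the parameters. The *weight* of $Q$ is the sum of the absolute values of its coefficients.

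It is known that unique solutions in tree graphs are rational in $\Sigma$ (van der Zander, 2027). We need a quantitative form, which we obtain by composing Möbius maps as in Gupta and Bläser (2024).

**Lemma 4.** *If $\lambda_v$ is uniquely identifiable in a tree graph, there are integer polynomials $P,Q$ in the $\sigma_{ij}$, of degree $O(n)$ and weight $2^{O(n)}$, with $[Q]\not\equiv0$ and $[P]=\lambda_v[Q]$.*

The next lemma is an elementary relative of the inequality of Carbery and Wright (2001). Its proof is the familiar leading-coefficient argument for Mahler measures.

**Lemma 5.** *Let the $X_i$ be independent and uniform on intervals of lengths $\ell_i$. Let $f\ne0$ be an integer polynomial of total degree at most $\Delta$, where $\Delta\ge1$, with lexicographically leading monomial $\prod X_i^{k_i}$. Then, for $0<\delta<1$,*

$$\Pr\Big[\,|f(X)|\le(\delta/2)^{2\Delta}\prod_i(\ell_i/2)^{k_i}\Big]\le\delta .$$

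**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\lambda_v$ be uniquely identifiable in a tree graph, let $F=P/Q$ be as in Lemma 4, and let $M=(2/\delta)^{Cn^2}$ with $0<\delta<1$. With probability at least $1-\delta$, a random parameter satisfies*

$$|F(\tilde\Sigma)-\lambda_v|\le M\,\|\tilde\Sigma-\Sigma\|$$

*for all symmetric $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|\le1/M$.*

*Proof.* Each $[\sigma_{ij}]$ is an integer polynomial that is linear in $\Omega$ and has degree at most $2n$ in $\lambda$. So $[Q]$ has total degree $O(n^2)$ and degree $O(n)$ in $\Omega$. By Lemma 5, with probability at least $1-\delta$,

$$|Q(\Sigma)|\ge(\delta/2)^{O(n^2)}\,2^{-O(n^2)}\,(2n)^{-O(n)}=(\delta/2)^{O(n^2)}.$$

On matrices of norm at most $5$, both $P$ and $Q$ have a Lipschitz constant $W=2^{O(n)}$. For large $C$ we therefore have $|Q(\tilde\Sigma)|\ge|Q(\Sigma)|/2$. Since $P(\Sigma)=\lambda_vQ(\Sigma)$, we also have $|P(\tilde\Sigma)-\lambda_vQ(\tilde\Sigma)|\le2W\|\tilde\Sigma-\Sigma\|$. Dividing by $|Q(\tilde\Sigma)|$ proves the claim. ∎

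Let $N_\delta(n)$ be the least number of samples with which every uniquely identifiable effect, in every tree graph with $n+1$ nodes, can be estimated to within $n^{-2}$ with probability at least $1-\delta$. The probability is over a random parameter and the samples.

**Corollary 1.** *For every fixed $0<\delta<\delta_0$, we have $N_\delta(n)=2^{\Theta(n^2)}$.*

*Proof.* The lower bound is Theorem 1(b), together with Lemma 2. For the upper bound, apply Theorem 2 with $\delta/2$ to the sample covariance matrix. Each of its entries has variance at most $32/N$. By Chebyshev's inequality and a union bound, $N=O(n^6M^2/\delta)$ samples make all entries accurate to $n^{-2}/M$ with probability at least $1-\delta/2$. ∎

## 6 CHOOSING BY SIGNS

We turn to effects for which the graph leaves two solutions.

**Definition 3.** A *signed tree graph* assigns a sign $s\in\{+1,-1\}$ to some of its directed and bidirected edges. Let $\Theta_s\subseteq\Theta$ be the set of parameters that strictly have these signs. The signs *resolve* $\lambda_v$ if, for almost all $\theta\in\Theta_s$, every $\theta'\in\Theta_s$ with $\Sigma(\theta')=\Sigma(\theta)$ has $\lambda'_v=\lambda_v$.

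Call a tree graph *leaf-confounded* if every bidirected edge at the root leads to a leaf. Bidirected edges between other nodes remain arbitrary.

Let $\lambda_v$ be 2-identifiable in such a graph, and let $K$ be the component of $v$ in $H$. By Lemma 1, no node of $K$ is instrumented, so $K$ consists of leaves.

A *sign choice* assigns a sign $\tau_j$ to each $j\in K$ and a sign $\pi_u$ to each inner node $u$. We require $\pi_0=+1$. If the edge into an inner node $u$ is signed, we also require $\pi_{p(u)}\pi_u$ to equal its sign. For a sign choice, consider the following system in the unknowns $y_{ju}$, with $j\in K$ and $u$ inner:

$$\begin{aligned}\sum_{u\in \mathit{An}(p(j))}y_{iu}+\sum_{u\in \mathit{An}(p(i))}y_{ju}&=0&&\text{for every edge }\{i,j\}\text{ of }K,\\ y_{ju}&=0&&\text{if }j\leftrightarrow u\text{ is missing},\\ s\,\tau_j\,\pi_u\,y_{ju}&>0&&\text{if }j\leftrightarrow u\text{ has sign }s.\end{aligned}\tag{8}$$

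**Theorem 3.** *Let $\lambda_v$ be 2-identifiable in a leaf-confounded tree graph. Given signs resolve $\lambda_v$ if and only if (8) is infeasible for every sign choice.*

The proof, in Appendix A.4, linearizes (2) by averaging the errors of the two solutions. This borrows the averaging idea from rigidity theory (see Connelly and Whiteley, 2010).

If no bidirected edge is signed, then $y=0$ solves (8). So in this class, the signs of the direct effects alone never remove the second solution.

**Theorem 4.** *Given a signed leaf-confounded tree graph and a 2-identifiable effect, it is coNP-complete to decide whether the signs resolve the effect. This holds even if all bidirected edges are signed and no directed edge is.*

*Proof.* Valid inputs can be recognized in polynomial time (van der Zander, 2027). A negative answer is certified by a sign choice for which (8) is feasible. The system is homogeneous, so we may replace $>0$ by $\ge1$ and check the certificate by linear programming. Thus the problem is in coNP.

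For hardness, let $\varphi$ be a CNF formula in $z_1,\dots,z_m$ in which no clause contains complementary literals. Take the directed chain

$$0\to h\to c_1\to\dots\to c_m=r .$$

Add a leaf $d$ below $r$. Below $h$, add the leaves $1,2,3$ and one leaf $C$ for each clause $C$. The bidirected edges and their signs are as follows.

| Edge | Sign |
|---|---|
| $0\leftrightarrow j$ for every leaf $j$ | $+$ |
| $h\leftrightarrow j$ for $j\in\{1,2,3,d\}$ | $-$ |
| $h\leftrightarrow C$ for every clause $C$ | $+$ |
| $c_i\leftrightarrow d$ for every $i$ | $+$ |
| $c_i\leftrightarrow C$ if $z_i\in C$ | $-$ |
| $c_i\leftrightarrow C$ if $\neg z_i\in C$ | $+$ |
| all pairs of leaves except $\{1,2\},\{1,3\},\{2,3\},\{3,d\}$ and the pairs $\{d,C\}$ | $+$ |

The graph is leaf-confounded. Since $a_{c_i}(h)\equiv0$, the missing edges between chain nodes and leaves are not in $H$. The leaves form a single component $K$.

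We first check that $\lambda_1$ is 2-identifiable. On the triangle, (3) gives $\mu_j=2a_j(h)/\sigma_{hh}$. We have $a_3(r)=L(h,r)a_3(h)$ and $\sigma_{hr}=L(h,r)\sigma_{hh}$. So the edge $\{3,d\}$ gives $\mu_d=2a_d(h)/\sigma_{hr}$, and the edge $\{d,C\}$ then gives $\mu_C=2a_C(r)/\sigma_{hr}$. These values are generically defined and nonzero, and $K$ has no other edges. Hence there is exactly one nonzero solution.

Next we evaluate (8). Write $Y_j(q)=\sum_{u\in \mathit{An}(q)}y_{ju}$, and note that $Y_3(r)=Y_3(h)$. The equations of the edges of $K$ are equivalent to

$$Y_1(h)=Y_2(h)=Y_3(h)=Y_d(h)=0,\qquad Y_C(r)=0\ \text{ for all }C .$$

These conditions involve disjoint sets of unknowns. Each asks for a sum of terms with prescribed signs to vanish, which is possible exactly if both signs occur.

For $j\in\{1,2,3,d\}$, the two signs are $\tau_j$ and $-\tau_j\pi_h$. These four conditions are thus feasible exactly if $\pi_h=+1$.

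Assume $\pi_h=+1$, and read $\pi_{c_i}=+1$ as "$z_i$ is true". In $Y_C(r)$, the terms $y_{C0}$ and $y_{Ch}$ have sign $\tau_C$. The term belonging to a literal of $C$ has sign $-\tau_C$ exactly if that literal is true. So $Y_C(r)=0$ is feasible exactly if $C$ is satisfied.

By Theorem 3, the signs resolve $\lambda_1$ if and only if $\varphi$ is unsatisfiable. ∎

## 7 EXAMPLES

### 7.1 An Identifiable Effect of Undetectable Sign

Lemma 3 also applies outside the box. Consider $\mathcal G_{10,10}$, which has 46 variables. Let $\lambda_1=-1/20$, and let all other effects be $1/2$. Let the error variances be $1$. Put $\omega_{0j}=1/20$ for all leaves $j$ and $\omega_{rt_i}=1/20$ for $i\le10$, and let the remaining error covariances be zero.

The eigenvalues of $\Omega$ differ from $1$ by at most $(\sqrt{35}+\sqrt{10})/20<1/2$, and every $g_i$ equals $1025$. The coefficients used in Lemma 1 are nonzero, and $x_{t_{11}}\ne1/2$ by (6). So the exact covariance matrix determines $\lambda_1=-1/20$.

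The twin has the effect $+1/20$. Its covariance matrix differs for a single pair of variables, by at most $2^{-90}/400<3\cdot10^{-30}$. With $10^{56}$ samples, the two distributions still have total variation distance below $0.05$.

### 7.2 Signs That Help Only Together

Apply the construction of Theorem 4 to the two clauses $(z_1)$ and $(\neg z_1)$. The second solution negates $a_C(r)$ for each clause leaf $C$. If $\lambda_h<0$, the signs at the triangle already exclude it.

Now let $\lambda_h>0$. If $\lambda_{c_1}>0$, all terms of $a_C(r)$ have the same sign for $C=(\neg z_1)$, so this covariance cannot be negated. If $\lambda_{c_1}<0$, the same holds for $C=(z_1)$. Thus the two leaves together resolve $\lambda_1$, although neither does so alone.

## 8 CONCLUSIONS

Missing cycles make generic identification in tree graphs algebraically simple, but the step from two candidates to one can be expensive. With a second cycle, it can require $2^{\Theta(n^2)}$ samples for random parameters, whatever formula is used. With known signs, deciding whether the step succeeds is coNP-hard. In applications it may therefore be necessary to report both candidates, even when the graph guarantees a unique solution.

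Several questions remain. Our sample bound concerns the worst graph, and we have optimized neither the exponent nor the small constant $\delta_0$. It would be useful to recognize the tree graphs for which polynomially many samples suffice. We also do not know whether the sign problem is in coNP for all tree graphs, or whether it stays hard when the directed edges are all signed as well.

## A MISSING PROOFS

### A.1 Proof of Theorem 1(b)

We use Le Cam's two-point method, averaged over the pairs $(\theta,T\theta)$. Throughout, $n$ is large.

*A set of constant probability.* Let $\kappa=1/128$. Let $\mathcal A$ be the part of $\mathcal A_0$ on which

- $|\omega_{rt_1}|\ge1/(4n)$;
- $|\omega_{0j}|\le\kappa/n$ for $j\in\{1,2,t_1,d_1\}$;
- $|\omega_{0j}|\le(1-n^{-2})/(2n)$ for every leaf $j$.

The third condition fails with probability $O(1/n)$. So $\Pr[\mathcal A]=(2\kappa)^4/2-o(1)$.

*The shift $\mu$ is small.* On $\mathcal A$ we have $|L_rg_1|\ge1/(4\kappa)-1\ge4$. By (6) and (7),

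$$|L_rx_{d_i}|\ge\frac{|L_rg_1|}{4}\cdot\frac{\Gamma_i}{\Gamma_1}\ge2^{(i-1)n/3}.$$

Since $\omega_{00}\ge1$, equation (4) gives $|\mu_j|\le2\kappa/n$ on the first triangle and $|\mu_{d_1}|\le\kappa/n$. All other $|\mu_j|$ are at most $2^{-n/3}$. Hence

$$S:=\sum_j|\mu_j|\le8\kappa/n .$$

*The map $T$ is triangular.* We split the coordinates of $\theta$ into three blocks and read off the action of $T$ from (2).

1. The first block contains the effects and error variances of the chain, $\omega_{00}$, the $\omega_{rt_i}$, and the $\omega_{0j}$. The map $T$ multiplies $\omega_{0j}$ by $1-1/x_j$ for $j\in J$ and fixes the rest. The number $x_j$ depends only on fixed coordinates and on those $\omega_{0t_i}$ for which $t_i$ precedes $j$ on the missing path.
2. The second block contains the effects on the leaves and the $\omega_{c_ld_i}$. They are shifted by $\mu_j$ and by $-\mu_{d_i}L(c_l,r)\omega_{c_lc_l}$, respectively. These shifts depend only on the first block.
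3. The third block contains the error variances of the leaves and the covariances of the bidirected edges between leaves. Their shifts, given by (2), depend only on the first two blocks.

On the first triangle, $1-1/x_j=-1$. For the other $j\in J$, we have $|1/x_j|\le2^{1-n/3}$. It follows that $T$ is injective on $\mathcal A$, and the absolute value of its Jacobian determinant is

$$\prod_{j\in J}|1-1/x_j|\ge\tfrac12 .$$

*The twin often lies in the box.* The event $\mathcal A$ depends only on the first block. That block stays in the box by the third condition defining $\mathcal A$.

Since $\sum_l|L(c_l,r)|\,\omega_{c_lc_l}\le4$, the absolute shifts in the second block add up to at most $5S$. For a leaf $i$ and $q\in\{0,r\}$, we have $|a_i(q)|\le1/n$. So the absolute shifts in the third block add up to at most $2S+4S^2\le3S$.

Conditional on the earlier blocks, each coordinate of these two blocks is uniform on an interval of length at least $1/n$. It leaves this interval with probability at most $n$ times its absolute shift. By a union bound, $T\theta$ lies outside the box with probability at most $8nS\le64\kappa=1/2$, conditional on $\mathcal A$. Thus

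$$\mathcal B=\{\theta\in\mathcal A: T\theta\text{ lies in the box}\}$$

has probability at least $(2\kappa)^4/5$.

*The estimator fails.* Let $e(\theta)$ be the probability that the estimator misses the effect by more than $n^{-2}$ when the parameter is $\theta$. For $\theta\in\mathcal B$, the effects in $\theta$ and $T\theta$ differ by more than $2n^{-2}$. For $N\le2^{n^2/11}$, Lemma 3 gives

$$e(\theta)+e(T\theta)\ge1-2^{-n^2/20}\sqrt{2N}\ge\tfrac12 .$$

Integrating with respect to the uniform distribution on the box and changing variables, we obtain

$$2\,\mathbb E[e]\ \ge\ \int_{\mathcal B}e+\int_{T\mathcal B}e\ \ge\ \frac12\int_{\mathcal B}\big(e(\theta)+e(T\theta)\big)\ \ge\ \frac{\Pr[\mathcal B]}4 .$$

So the claim holds with $\delta_0=(2\kappa)^4/40$. ∎

### A.2 Proof of Lemma 4

Let $K$ be the component of $v$ in $H$. By Lemma 1, we may set $\mu=0$ outside $K$ without changing the possible values of $x=\lambda'_v$.

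Choose a spanning tree of $K$ rooted at $v$. Put $(P_v,Q_v)=(x,1)$. Along each edge of the spanning tree, from $i$ to $j$, put

$$P_j=Q_i\sigma_{ij}-P_i\sigma_{p(i)j},\qquad Q_j=Q_i\sigma_{ip(j)}-P_i\sigma_{p(i)p(j)}.$$

These integer polynomials have degree at most $1$ in $x$, degree at most $n$ in the $\sigma_{ij}$, and weight at most $2^n$. After substituting $\Sigma(\theta)$, the determinant of each step is

$$\sigma_{ij}\sigma_{p(i)p(j)}-\sigma_{p(i)j}\sigma_{ip(j)}=-a_i(p(j))\,a_j(p(i))\not\equiv0 .$$

So for almost all $\theta$, the pair $(P_u,Q_u)$ is nonzero for every $x$ and every $u$.

If $Q_i\ne0$ and $\lambda'_i=P_i/Q_i$, the equation of the tree edge from $i$ to $j$ is $P_j-\lambda'_jQ_j=0$. Hence $x$ extends to a solution of the spanning-tree equations exactly if all $Q_u(x)\ne0$. In that case $\lambda'_u=P_u/Q_u$.

The remaining equations are $Q_u\sigma_{0u}-P_u\sigma_{0p(u)}=0$ for the instrumented nodes $u\in K$, and

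$$Q_iQ_j\sigma_{ij}-P_iQ_j\sigma_{p(i)j}-Q_iP_j\sigma_{ip(j)}+P_iP_j\sigma_{p(i)p(j)}=0$$

for the other edges of $K$. Each has the form $f=\alpha x^2+\beta x+\gamma=0$, where the coefficients have degree $O(n)$ and weight $2^{O(n)}$.

Substitute $\Sigma(\theta)$, and regard these as polynomials in $x$ over the field $\mathbb R(\theta)$. They all have the root $\lambda_v$. They are not all zero, since otherwise there would be infinitely many solutions. There are three cases.

1. Some nonzero $f$ has $\alpha=0$. Then $\beta\ne0$ and $\lambda_v=-\gamma/\beta$.
2. Two quadratics $f_1,f_2$ are not proportional. Then the argument of case 1 applies to $\alpha_2f_1-\alpha_1f_2$.
3. All equations are multiples of one $f$ with $\alpha\ne0$. Its other root is $x^*=-\beta/\alpha-\lambda_v$. By unique identifiability, either $x^*=\lambda_v$ or $Q_u(x^*)=0$ for some $u$. If $x^*=\lambda_v$, then $\lambda_v=-\beta/(2\alpha)$. Otherwise write $Q_u=q_1x+q_0$. Since $Q_u(\lambda_v)\ne0$, we have $q_1\ne0$, and $\lambda_v=q_0/q_1-\beta/\alpha$.

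In every case, the numerator and the denominator have degree $O(n)$ and weight $2^{O(n)}$. ∎

### A.3 Proof of Lemma 5

Let $X$ be uniform on an interval of length $\ell$. For every complex $\rho$ and $0\le t<1$,

$$\mathbb E|X-\rho|^{-t}\le\frac{(\ell/2)^{-t}}{1-t},$$

because the expectation is largest when $\rho$ is the midpoint of the interval.

Put $b=1/(2\Delta)$. View $f$ as a polynomial of degree $k_1$ in $X_1$, with leading coefficient $f_1$. Fix the other variables so that $f_1\neq0$, factor $f$ over $\mathbb C$, and apply Hölder's inequality to the $k_1$ linear factors. This gives

$$\mathbb E_{X_1}|f|^{-b}\le|f_1|^{-b}\,\frac{(\ell_1/2)^{-bk_1}}{1-bk_1}.$$

Repeat the argument with $f_1$ and the next variable. The last leading coefficient is a nonzero integer, and $\prod_i(1-bk_i)\ge1-b\Delta=1/2$. Hence

$$\mathbb E|f|^{-b}\le2\prod_i(\ell_i/2)^{-bk_i}.$$

Markov's inequality gives the claim. ∎

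### A.4 Proof of Theorem 3

Let $\mu$ vanish on the inner nodes and be nowhere zero on $K$, and let all $L_u$ be nonzero. For $j\in K$, let $\bar\varepsilon_j=(\varepsilon_j+R_j)/2$ be the average of the two errors. For inner $u$, put

$$y_{ju}=\frac{\operatorname{Cov}(\bar\varepsilon_j,\varepsilon_u)}{\mu_jL_{p(j)}L_u}=\frac{\omega_{ju}+\omega'_{ju}}{2\mu_jL_{p(j)}L_u}.\tag{9}$$

Since $\omega'_{ju}=\omega_{ju}-\mu_ja_u(p(j))$, this is equivalent to

$$\begin{aligned}\omega_{ju}&=\mu_j\big(L_{p(j)}L_uy_{ju}+\tfrac12a_u(p(j))\big),\\ \omega'_{ju}&=\mu_j\big(L_{p(j)}L_uy_{ju}-\tfrac12a_u(p(j))\big).\end{aligned}\tag{10}$$

For $i,j\in K$, equation (2) becomes

$$\begin{aligned}\omega_{ij}-\omega'_{ij}&=\mu_j\operatorname{Cov}(\bar\varepsilon_i,V_{p(j)})+\mu_i\operatorname{Cov}(\bar\varepsilon_j,V_{p(i)})\\ &=\mu_i\mu_jL_{p(i)}L_{p(j)}\Big(\sum_{u\in \mathit{An}(p(j))}y_{iu}+\sum_{u\in \mathit{An}(p(i))}y_{ju}\Big).\end{aligned}\tag{11}$$

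*Suppose that the signs do not resolve $\lambda_v$.* Then there are $\theta,\theta'\in\Theta_s$ with the same covariance matrix and $\mu_v\ne0$, such that Lemma 1 applies to $\theta$ and all $L_u\neq0$. The inner nodes other than the root are instrumented, so $\mu$ vanishes there. It is nowhere zero on $K$.

Put $\pi_u=\operatorname{sign}L_u$ and $\tau_j=\operatorname{sign}(\mu_jL_{p(j)})$, and define $y$ by (9). The first line of (8) follows from (11). The other two lines hold because $\omega_{ju}$ and $\omega'_{ju}$ are both zero on a missing edge, and both have sign $s$ on an edge with sign $s$.

*Conversely, suppose that (8) is feasible for some sign choice.* We must find a set of ambiguous parameters of positive measure. To do so, we parametrize all pairs of solutions by a vector space.

Let $\mathcal Y$ be the linear space defined by the first two lines of (8). A point $\xi$ consists of

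- all effects $\lambda$;
- all free entries of $\Omega$, except the $\omega_{ju}$ with $j\in K$ and $u$ inner;
- a vector $\mu\in\mathbb R^K$, extended by zero, and a vector $y\in\mathcal Y$.

The first line of (10) supplies the omitted entries. Here $a_u(p(j))$ depends only on parameters of inner nodes. This defines a polynomial map $\Psi:\xi\mapsto\theta$.

We claim that $\mu$ is a solution whenever $\Psi(\xi)\in\Theta$. Let $\{j,w\}$ be a missing edge with $j\in K$ and $w\notin K$. Since $j$ is not instrumented, we have $w\ne0$ and $a_j(p(w))\not\equiv0$. The edge is not in $H$, so $a_w(p(j))\equiv0$. This has two consequences. First, (10) is consistent with $\omega_{ju}=0$ on missing edges. Second, $\omega'_{jw}=0$ by (2). For missing edges inside $K$, the identity (11) is polynomial in $\xi$ and gives $\omega'_{ij}=0$. All other missing edges are unaffected by $\mu$. This proves the claim.

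Since $\lambda_v$ is 2-identifiable, Lemma 1 shows that almost every $\theta\in\Theta$ has a solution with support exactly $K$. By (9) and (11), almost every $\theta$ therefore lies in the image of $\Psi$. By Sard's theorem, the Jacobian of $\Psi$ has full row rank somewhere. As $\Psi$ is a polynomial map on a vector space, it has full row rank on a dense open set. Hence $\Psi$ maps every nonempty open set onto a set with nonempty interior.

Let $U$ be the open set of all $\xi$ for which $\mu_v\ne0$ and both $(\lambda,\Omega)$ and $(\lambda+\mu,\Omega')$ lie in $\Theta_s$. It remains to show that $U$ is nonempty. We choose the coordinates in the following order.

1. Choose nonzero effects with the prescribed signs and with $\operatorname{sign}L_u=\pi_u$ for all inner $u$. Give the prescribed signs to the covariances that involve an inner node and no node of $K$. Take the inner error variances large enough to make the inner block of $\Omega$ positive definite.
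2. Take for $y$ a positive multiple of a solution of (8), so large that $|L_{p(j)}L_uy_{ju}|>|a_u(p(j))|/2$ on all signed edges $j\leftrightarrow u$.
3. For $j\in K$, choose $\mu_j$ with $\operatorname{sign}(\mu_jL_{p(j)})=\tau_j$ and $|\mu_j|<|\lambda_j|$. Then $\lambda+\mu$ has the same signs as $\lambda$. By (10), both $\omega_{ju}$ and $\omega'_{ju}$ have the prescribed signs.
4. For leaves $i,j$, the difference $\omega'_{ij}-\omega_{ij}$ is now fixed by (2). On each bidirected edge between leaves, choose $\omega_{ij}$ with the prescribed sign, if any, and larger in absolute value than this difference.
5. Take the error variances of the leaves large enough to make $\Omega$ positive definite. Then $\Omega'$, which is congruent to $\Omega$, is positive definite too.

This gives a point of $U$. So $\Psi(U)\subseteq\Theta_s$ has positive measure, and the signs do not resolve $\lambda_v$. ∎
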